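\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage{xcolor}
\usepackage{framed}
\definecolor{shadecolor}{gray}{0.9}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\bX}{\mathbf{X}}

\title{A Short Proof of WEFX and fPO for Binary Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Wu and Zhou (2026) proved that, for indivisible chores with binary additive costs and arbitrary positive entitlements, a WEFX and fPO allocation can be found in polynomial time.
We give a direct proof that needs neither a potential function nor local search.
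Using a merging step from the literature on mixed manna, we pack the chores that cost some agent nothing into blocks, and then count each block as a single chore.
The allocation is read off from greedy quotas in $O(nm)$ operations for $n$ agents and $m$ chores, and WEFX follows from two inequalities.
For equal entitlements, the same blocks give an explicit lottery that is ex-ante EF and fPO and ex-post EFX and fPO.
This reproves the second result of Lin et al.\ without linear programming or a Birkhoff--von Neumann decomposition.
As in their work, the fairness guarantees of the lottery extend to binary cancelable costs.
\end{abstract}

\section{Introduction}
The theory of fair division, which goes back to Steinhaus~\cite{Ste48}, asks how a set $M$ of $m$ items should be shared by a set $N$ of $n$ agents whose preferences differ.
We consider indivisible chores, for which the preferences of agent $i$ are given by a cost function $c_i$.

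Envy-freeness (EF)~\cite{Fol67} asks that nobody find another bundle cheaper than her own.
A single chore can make this impossible, so one usually allows the envious agent to drop a chore before comparing.
Envy-freeness up to one item (EF1)~\cite{LMMS04} asks that some choice of this chore remove the envy, and envy-freeness up to any item (EFX)~\cite{CKM19} asks that every choice do so.
He and Tao~\cite{HT26} showed that EFX can be unattainable for additive costs.
For binary additive costs, where each chore costs each agent $0$ or $1$, Tao et al.~\cite{TWYZ25} computed an EFX allocation of minimum total cost.
Such an allocation is fractionally Pareto optimal (fPO).

\paragraph{Weighted Setting.}
When agents carry unequal shares of the obligation, bundles are compared per unit of weight~\cite{CISZ21}, which gives the notions WEF1 and WEFX.
For additive chores, WEF1 is always attainable~\cite{SHY24,WZZ25} and WEFX is not~\cite{SHY24}.
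The main theorem of Lin, Wu and Zhou~\cite{LWZ26} states that, for binary additive costs, a WEFX and fPO allocation exists and can be found in polynomial time.
To our knowledge, theirs is the only proof so far.
It obtains existence by testing two kinds of exchanges against a three-level lexicographic potential.
It then uses two further potentials to show that a local search stops within $O(n^4m^2)$ exchanges.

\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 1.}
\textit{Can a WEFX and fPO allocation of binary additive chores be constructed directly, with no violations to repair?}
\end{minipage}\end{center}

\paragraph{Best-of-Both-Worlds.}
A best-of-both-worlds (BoBW) guarantee~\cite{AFSV24} is a lottery that is exactly fair in expectation and approximately fair in each outcome.
For binary additive chores and equal weights, Lin et al.~\cite{LWZ26} obtained ex-ante EF and ex-post EFX together with fPO, and showed that the weighted analogue is false.
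They describe the lottery by a linear program over fractional matchings, prove its feasibility by an injection between sets of perfect matchings, and apply the Birkhoff--von Neumann theorem to a solution.

\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 2.}
\textit{Can such a lottery be written down explicitly?}
\end{minipage}\end{center}

\subsection{Our Contribution}
We answer both questions positively, with self-contained proofs.
The existence and polynomial-time statements below are due to Lin et al.~\cite{LWZ26}.
We contribute simpler constructions and proofs, and a better running-time bound.

\paragraph{WEFX and fPO Allocations.}
We merge the chores that cost some agent nothing into blocks, so that every block is free for someone and nobody finds two blocks free.
Counting each block as one chore, we compute a quota $k_i$ for every agent by the usual greedy rule.
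Among the agents who find a block free, one with the largest $(k_i-1)/w_i$ receives it, where $w_i$ is the weight of agent $i$.
The other chores fill the quotas.

\begin{shaded}
\noindent\textbf{Result 1} (Theorem~\ref{thm:wefx})\textbf{.}
\emph{With binary additive costs and arbitrary positive weights, a WEFX and fPO allocation exists and can be found in $O(nm)$ operations.}
\end{shaded}

The ingredients come from earlier work.
The merging step is due to Aziz et al.~\cite{ALMS25}.
The quota rule is that of the weighted picking sequence~\cite{CISZ21,WZZ25}, known in apportionment as Adams's method (see~\cite{CSS21}).
The closest construction is that of Teh~\cite[Section~3.3]{Teh26}, who combines these two ingredients with the same rule for choosing the recipient of a block, and obtains WEF1 for mixed goods and chores.
There, a block is given \emph{in addition to} its recipient's quota, which can violate WEFX on binary chores (Appendix~\ref{app:existing}).
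Our observation is that WEFX holds once the block \emph{takes the place of} a chore in the quota.

\paragraph{Ex-Ante EF and Ex-Post EFX Lotteries.}
With equal weights, each block goes to a uniformly random agent among those who find it free.
The other chores are split evenly, and the leftover ones go first to agents without a block.

\begin{shaded}
\noindent\textbf{Result 2} (Theorems~\ref{thm:bobw} and~\ref{thm:cancelable})\textbf{.}
\emph{With binary cancelable costs and equal weights, an ex-ante EF and ex-post EFX lottery over at most $n^2$ allocations can be listed in polynomial time. For binary additive costs, it can be chosen to be ex-ante and ex-post fPO as well.}
\end{shaded}

The even split is also the starting point of~\cite{LWZ26}, and Aziz et al.~\cite{ABL26} likewise share each merged item uniformly among the agents who accept it.

\subsection{Related Work}
We mention only work on binary preferences and on the merging technique.

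\paragraph{Binary Preferences.}
For binary additive goods, Halpern et al.~\cite{HPPS20} studied the fairness, efficiency and incentive properties of maximum Nash welfare, and Neoh and Teh~\cite{NT25} obtained WEFX and Pareto optimality from a weighted leximin order.
For binary additive chores with equal weights, the algorithm of Tao et al.~\cite{TWYZ25} inserts chores one at a time and reallocates whenever EFX breaks.
Hosseini et al.~\cite{HPXZ26} combined EFX with equitability up to any item in that setting.

\paragraph{Merging Items.}
For mixed manna, that is, mixtures of goods and chores, merged items are known as meta-goods.
They have been used for EF1 with envy-freeability~\cite{ALMS25}, for ex-ante EF with ex-post EF1~\cite{ABL26}, and for WEF1~\cite{Teh26,LLTZ26}.
The algorithms of~\cite{TWYZ25,LWZ26} also move sets of zero-cost chores to an agent who finds them free, but they do so while repairing envy.
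We do all the merging in advance, without looking at the weights.

\section{Preliminary}
Let $N=[n]=\{1,\dots,n\}$ be the agents and let $M$ be a set of $m\ge 1$ chores.
Agent $i$ has a weight $w_i>0$ and a cost function $c_i$ on the subsets of $M$, with $c_i(\emptyset)=0$.
We write $c_i(e)$ for $c_i(\{e\})$.
An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.
Except in Theorem~\ref{thm:cancelable} and its proof, costs are \emph{binary additive}: $c_i(e)\in\{0,1\}$ and $c_i(S)=\sum_{e\in S}c_i(e)$.
A set $S$ is \emph{free} for agent $i$ if $c_i(S)=0$.
Following~\cite{TWYZ25}, let $M^0$ be the set of chores that are free for at least one agent, and let $M^+=M\setminus M^0$.
Thus the chores of $M^+$ cost $1$ to everybody.

\begin{definition}[WEFX]
We call $\bX$ \emph{WEFX} if
\[
\frac{c_i(X_i\setminus\{e\})}{w_i}\le\frac{c_i(X_j)}{w_j}
\qquad\text{for all } i,j\in N \text{ and all } e\in X_i,
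\]
including chores $e$ of zero cost. For equal weights, this condition is called \emph{EFX}.
\end{definition}

\begin{definition}[fPO]
A fractional allocation consists of shares $x_{ie}\ge0$ with $\sum_i x_{ie}=1$ for each chore $e$, and it costs agent $i$ the amount $\sum_e x_{ie}c_i(e)$.
An integral or fractional allocation is \emph{fPO} if no fractional allocation lowers the cost of some agent without raising that of another.
\end{definition}

\begin{definition}[Lotteries]
A lottery is a random allocation $\bX$.
It has a property \emph{ex-post} if all its outcomes have that property.
It is \emph{ex-ante EF} if $\mathbb E[c_i(X_i)]\le\mathbb E[c_i(X_j)]$ for all $i,j\in N$, and \emph{ex-ante fPO} if the fractional allocation $x_{ie}=\Pr[e\in X_i]$ is fPO.
\end{definition}

As in~\cite{TWYZ25,LWZ26}, efficiency comes from minimizing the total cost.

\begin{lemma}\label{lem:fpo}
An integral or fractional allocation is fPO if it gives each chore of $M^0$ only to agents for whom that chore is free.
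\end{lemma}
\begin{proof}
Its total cost is $|M^+|$.
A Pareto improvement would have a smaller total cost, but the chores of $M^+$ contribute $|M^+|$ to every fractional allocation.
\end{proof}

\section{WEFX Allocations for Binary Additive Costs}
This section proves Result~1.
Section~\ref{sec:blocks} forms the blocks, and Section~\ref{sec:algorithm} allocates them together with $M^+$.

\paragraph{High-Level Idea.}
Compare an agent who has $k$ chores of $M^+$ with one who has $k-1$ such chores and a nonempty set that is free for her.
After the least helpful removal, both have cost $k-1$.
Moreover, an observer who does not find that set free sees a cost of at least $k$ in both bundles.
So a free set can stand in for one chore of $M^+$, except between agents who both find it free.
If these groups of agents are disjoint for different sets, then each group can settle the exception on its own, by giving its set to its most heavily loaded member.

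\subsection{Merging Chores into Blocks}\label{sec:blocks}
The following lemma is the merging step of~\cite{ALMS25}, specialized to our setting.

\begin{lemma}\label{lem:blocks}
In $O(nm)$ time, one can partition $M^0$ into nonempty \emph{blocks} $B_1,\dots,B_t$ whose \emph{groups} $G_\ell=\{i\in N:c_i(B_\ell)=0\}$ are nonempty and pairwise disjoint.
\end{lemma}
\begin{proof}
Start with singleton blocks.
For $i=1,\dots,n$ in turn, replace the blocks that are free for $i$, if there are any, by their union.
The union is free for $i$, so every block remains free for someone.
After her turn, at most one block is free for $i$.
Later merges cannot increase this number, because a union is free for $i$ only if all its parts are.
Each turn takes $O(m)$ time, and listing the groups takes $O(nm)$ time.
\end{proof}

Some agents may belong to no group, and $t=0$ if $M^0$ is empty.

\subsection{A Direct Algorithm}\label{sec:algorithm}
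\paragraph{Algorithm Overview.}
An \emph{object} is a block or a chore of $M^+$.
Algorithm~\ref{alg:wefx} first decides the number $k_i$ of objects that agent $i$ will receive, and then hands out the objects.
All ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{WEFX and fPO Allocation from Blocks and Quotas}\label{alg:wefx}
Compute the blocks and groups of Lemma~\ref{lem:blocks}\;
Set $k_i\gets1$ for one member $i$ of each group, and $k_i\gets0$ for all other agents\;
Repeat $|M^+|$ times: choose $i\in N$ minimizing $k_i/w_i$, and set $k_i\gets k_i+1$\;
Give each block $B_\ell$ to an agent $j\in G_\ell$ maximizing $(k_j-1)/w_j$\;
Distribute $M^+$ so that every agent $i$ has exactly $k_i$ objects\;
\end{algorithm}

Line~5 can be carried out.
Indeed, the quotas sum to $t+|M^+|$, which is the number of objects.
Nobody receives two blocks, since the groups are disjoint.
Finally, each group has a member with a positive quota by line~2, so the maximizer in line~4 has $k_j\ge1$.

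\begin{theorem}\label{thm:wefx}
For binary additive costs and arbitrary positive weights, Algorithm~\ref{alg:wefx} returns a WEFX and fPO allocation in $O(nm)$ operations.
\end{theorem}
\begin{proof}
The quotas satisfy
\begin{equation}\label{eq:quota}
\frac{k_i-1}{w_i}\le\frac{k_j}{w_j}\qquad\text{for all } i,j\in N.
\end{equation}
If $k_i\le1$, this is clear.
Otherwise, just before $k_i$ was last increased, $(k_i-1)/w_i$ was the smallest of the ratios in line~3, and these ratios never decrease.

Fix $i,j\in N$ and $e\in X_i$.
The bundle $X_i$ consists of $k_i$ chores of $M^+$, or of $k_i-1$ such chores and a block that is free for $i$.
Either way, $c_i(X_i\setminus\{e\})\le k_i-1$.
For WEFX, it therefore suffices to show that $(k_i-1)/w_i\le c_i(X_j)/w_j$.
\begin{itemize}
\item If $j$ holds a block that is free for $i$, then $c_i(X_j)=k_j-1$. Agent $i$ belongs to the group of this block, so line~4 gives $(k_i-1)/w_i\le(k_j-1)/w_j$.
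\item Otherwise, each of the $k_j$ objects of $j$ costs $i$ at least $1$. Hence $c_i(X_j)\ge k_j$, and \eqref{eq:quota} applies.
\end{itemize}
Every block is free for its recipient, so the allocation is fPO by Lemma~\ref{lem:fpo}.
Each of the five lines takes $O(nm)$ operations.
\end{proof}

The weights enter only through comparisons of $a/w_i$ with $b/w_j$ for integers $-1\le a,b\le m$.
For rational weights, the running time is therefore polynomial in the bit length of the input.

\section{BoBW Guarantees for Equal Weights}
We now assume that all weights are equal and prove Result~2.
We describe the lottery, and then check it ex-post and ex-ante.

\subsection{The Lottery and Its Ex-post Guarantee}
Write $|M^+|=sn+r$ with $0\le r<n$.
We call an agent a \emph{holder} if she receives a block.
Since the groups are disjoint, Algorithm~\ref{alg:lottery} always has $t$ holders and $n-t$ non-holders.
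Its second branch is well defined because there $0\le r-(n-t)<t$.
Unspecified choices are made in index order.

\begin{algorithm}[ht]
\caption{An Explicit Lottery from Blocks}\label{alg:lottery}
Compute the blocks and groups of Lemma~\ref{lem:blocks}\;
Give $s$ chores of $M^+$ to every agent, and call the other $r$ chores of $M^+$ \emph{leftover}\;
Draw $u\in[0,1)$ uniformly, and give each $B_\ell$ to member number $\lfloor u|G_\ell|\rfloor+1$ of $G_\ell$\;
\eIf{$r<n-t$}{
Place the non-holders on a circle, and give one leftover chore to each of $r$ consecutive ones, starting at a uniformly random position independent of $u$\;
}{
Give one leftover chore to each non-holder, and one to the holder of each $B_\ell$ with $\ell\le r-(n-t)$\;
}
\end{algorithm}

Let $z_j\in\{0,1\}$ be the number of leftover chores given to agent $j$.
In every outcome and for all $i,j\in N$,
\begin{equation}\label{eq:view}
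\begin{aligned}
c_i(X_j)&\ge s+1 &&\text{if $j$ holds a block $B_\ell$ with $i\notin G_\ell$},\\
c_i(X_j)&= s+z_j &&\text{otherwise}.
\end{aligned}
\end{equation}
In particular, $c_i(X_i)=s+z_i$, and every bundle costs every agent at least $s$.

\begin{lemma}\label{lem:expost}
The lottery is ex-post EFX.
\end{lemma}
\begin{proof}
Let $e\in X_i$.
If $i$ is a non-holder, she has at most $s+1$ chores, and if $z_i=0$, her bundle costs her $s$.
In both cases, $c_i(X_i\setminus\{e\})\le s\le c_i(X_j)$ for all $j$.

If $i$ is a holder with $z_i=1$, then the second branch was taken.
Every other agent $j$ is then a non-holder with $z_j=1$ or holds the block of another group.
By~\eqref{eq:view}, $c_i(X_j)\ge s+1=c_i(X_i)$.
\end{proof}

\subsection{Ex-ante Envy-freeness}
Let $\rho=r/(n-t)$ if $r<n-t$, and let $\rho=1$ otherwise.
Conditional on $u$, each non-holder receives a leftover chore with probability exactly $\rho$, and each holder with probability at most $\rho$.

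\begin{lemma}\label{lem:exante}
The lottery is ex-ante EF.
\end{lemma}
\begin{proof}
Fix distinct agents $i$ and $j$, and suppose first that both lie in a group $G_\ell$.
Each is the holder of $B_\ell$ with probability $1/|G_\ell|$, and is a non-holder otherwise.
Whether the holder of $B_\ell$ receives a leftover chore depends only on $\ell$.
Hence $\mathbb E[z_i]=\mathbb E[z_j]$, and \eqref{eq:view} gives $\mathbb E[c_i(X_i)]=\mathbb E[c_i(X_j)]$.

Suppose now that no group contains both agents, and condition on $u$.
By~\eqref{eq:view}, $c_i(X_j)$ is at least $s+1$ if $j$ is a holder, and has conditional mean $s+\rho$ if she is not.
Averaging over $u$ yields
\[
\mathbb E[c_i(X_j)]\ge s+\rho\ge s+\mathbb E[z_i]=\mathbb E[c_i(X_i)].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bobw}
For binary additive costs and equal weights, the lottery of Algorithm~\ref{alg:lottery} is ex-ante EF and fPO, and ex-post EFX and fPO.
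It has at most $n^2$ outcomes, which can be listed with their probabilities in polynomial time.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:expost} and~\ref{lem:exante} give fairness.
A block is always free for its holder, so Lemma~\ref{lem:fpo} gives fPO both ex-post and ex-ante.

As $u$ grows, the holders change only at the points $a/|G_\ell|$ with $a\in\{1,\dots,|G_\ell|-1\}$.
There are at most $n-1$ such points, and they cut $[0,1)$ into at most $n$ intervals.
An outcome is determined by an interval and, in the first branch, by one of $n-t$ starting positions.
The probability of this choice is the length of the interval, divided by $n-t$ in the first branch.
\end{proof}

The fairness argument extends to binary cancelable costs.
Appendix~\ref{app:cancelable} recalls their definition and proves the following theorem.

\begin{theorem}\label{thm:cancelable}
For binary cancelable costs given by value oracles and for equal weights, an ex-ante EF and ex-post EFX lottery with at most $n^2$ outcomes can be listed in polynomial time.
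\end{theorem}

\section{Conclusion and Open Problems}
Once the chores of $M^0$ are merged into blocks with disjoint groups, the number of agents who receive a block no longer depends on who they are.
The quotas can then be fixed before the blocks are placed, and the three algorithmic theorems of Lin et al.~\cite{LWZ26} follow from direct constructions.
Our arguments rely on the chores of $M^+$ being interchangeable.
We leave open whether ex-ante EF and ex-post EFX are compatible for equal weights and restricted additive costs, where these chores may have different sizes and EFX allocations still exist~\cite{LWZ26r}.

\section*{Declaration of the Use of AI Tools}
The arguments and the text of this paper were produced by an AI language model.

\begin{thebibliography}{LMMS04}

\bibitem[ABL$^+$26]{ABL26}
H.~Aziz, X.~Bu, X.~Lu, S.~Mackenzie, M.~Suzuki, B.~Tao, and T.~Walsh.
Best-of-both-worlds fairness for mixed goods and chores.
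arXiv:2607.10232, 2026.

\bibitem[AFSV24]{AFSV24}
H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish.
Best of both worlds: Ex ante and ex post fairness in resource allocation.
\emph{Operations Research}, 72(4), 2024.

\bibitem[ALMS25]{ALMS25}
H.~Aziz, X.~Lu, S.~Mackenzie, and M.~Suzuki.
Fair division with indivisible goods, chores, and cake.
arXiv:2511.04891, 2025.

\bibitem[BCFF22]{BCFF22}
B.~Berger, A.~Cohen, M.~Feldman, and A.~Fiat.
Almost full EFX exists for four agents.
In \emph{AAAI}, 2022.

\bibitem[CISZ21]{CISZ21}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
Weighted envy-freeness in indivisible item allocation.
\emph{ACM Transactions on Economics and Computation}, 9(3), 2021.

\bibitem[CKM$^+$19]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

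\bibitem[CSS21]{CSS21}
M.~Chakraborty, U.~Schmidt-Kraepelin, and W.~Suksompong.
Picking sequences and monotonicity in weighted fair division.
In \emph{IJCAI}, pages 82--88, 2021.

\bibitem[Fol67]{Fol67}
D.~K. Foley.
Resource allocation and the public sector.
\emph{Yale Economic Essays}, 7, 1967.

\bibitem[HPPS20]{HPPS20}
D.~Halpern, A.~D. Procaccia, A.~Psomas, and N.~Shah.
Fair division with binary valuations: One rule to rule them all.
In \emph{WINE}, 2020.

\bibitem[HPXZ26]{HPXZ26}
H.~Hosseini, S.~Pathak, L.~Xia, and C.~Zhang.
Simultaneous envy-free and equitability guarantees.
arXiv:2608.26410, 2026.

\bibitem[HT26]{HT26}
W.~He and B.~Tao.
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence.
arXiv:2606.08872, 2026.

\bibitem[LLTZ26]{LLTZ26}
Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou.
Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees.
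arXiv:2609.02724, 2026.

\bibitem[LMMS04]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, pages 125--131, 2004.

\bibitem[LWZ26a]{LWZ26r}
Z.~Lin, X.~Wu, and S.~Zhou.
Allocating chores with restricted additive costs: Achieving EFX, MMS, and efficiency simultaneously.
arXiv:2603.17270, 2026.

\bibitem[LWZ26b]{LWZ26}
Z.~Lin, X.~Wu, and S.~Zhou.
Revisiting EFX and fPO allocations for binary chores.
arXiv:2609.13970, 2026.

\bibitem[NT25]{NT25}
T.~Y. Neoh and N.~Teh.
Understanding EFX allocations: Counting and variants.
In \emph{AAAI}, 2025.

\bibitem[SHY24]{SHY24}
M.~Springer, M.~Hajiaghayi, and H.~Yami.
Almost envy-free allocations of indivisible goods or chores with entitlements.
In \emph{AAAI}, 2024.

\bibitem[Ste48]{Ste48}
H.~Steinhaus.
The problem of fair division.
\emph{Econometrica}, 16(1):101--104, 1948.

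\bibitem[Teh26]{Teh26}
N.~Teh.
Weighted fair division of indivisible mixed manna.
arXiv:2609.01580, 2026.

\bibitem[TWYZ25]{TWYZ25}
B.~Tao, X.~Wu, Z.~Yu, and S.~Zhou.
On the existence of EFX (and Pareto-optimal) allocations for binary chores.
\emph{Theoretical Computer Science}, 2025. arXiv:2308.12177.

\bibitem[WZZ25]{WZZ25}
X.~Wu, C.~Zhang, and S.~Zhou.
Weighted EF1 allocations for indivisible chores.
\emph{Artificial Intelligence}, 2025.

\end{thebibliography}

\appendix
\section{Discussion of the Closest Algorithm}\label{app:existing}
On binary additive chores with $|M^+|\ge n$, Teh's WEF1 algorithm~\cite{Teh26} first allocates all of $M^+$, giving every agent at least one chore, and then adds the blocks.
The following instance shows why WEFX calls for counting the blocks in the quotas.

\begin{example}
Let $w_1=1/3$ and $w_2=2/3$, with the following costs.
\begin{center}\upshape
\begin{tabular}{cccc}
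\toprule
 & $e_1$ & $e_2$ & $e_3$\\
\midrule
Agent 1 & $0$ & $1$ & $1$\\
Agent 2 & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

The only block is $\{e_1\}$, and its group is $\{1\}$.
Adding it after $M^+$ has been allocated gives $X_1=\{e_1,e_2\}$ and $X_2=\{e_3\}$, up to exchanging $e_2$ and $e_3$.
This is not WEFX, since $c_1(X_1\setminus\{e_1\})/w_1=3>3/2=c_1(X_2)/w_2$.
In Algorithm~\ref{alg:wefx}, the quotas pass through $(1,0)$, $(1,1)$ and $(1,2)$, and the output is the WEFX allocation $X_1=\{e_1\}$, $X_2=\{e_2,e_3\}$.

\section{Cancelable Chores: Proof of Theorem~\ref{thm:cancelable}}\label{app:cancelable}
A cost function $c_i$ is \emph{binary} if adding a chore to any set raises its cost by $0$ or $1$.
It is then monotone and satisfies $c_i(S)\le|S|$.
It is \emph{cancelable}~\cite{BCFF22} if $c_i(S)\le c_i(T)$ implies $c_i(S\cup\{e\})\le c_i(T\cup\{e\})$ for every $e\notin S\cup T$.
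Applying this in both directions, one chore at a time, gives
\begin{equation}\label{eq:cancel}
c_i(S)=c_i(T)\ \Longrightarrow\ c_i(S\cup U)=c_i(T\cup U)
\qquad\text{whenever } U\cap(S\cup T)=\emptyset.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cancelable}]
We begin with the balancing phase of Tao et al.~\cite{TWYZ25}, which is also used in~\cite{LWZ26}.
Start with $R=M$ and empty bundles $A_1,\dots,A_n$.
While $R$ contains $n$ chores $e$ that each satisfy $c_i(A_i\cup\{e\})=c_i(A_i)+1$ for all $i$, move one of them from $R$ to each bundle.
After $s$ rounds, $c_i(A_j)=|A_j|=s$ for all $i,j$.
This follows by induction, because \eqref{eq:cancel} gives $c_i(A_j\cup\{e\})=c_i(A_i\cup\{e\})=s+1$ for every chore $e$ moved in the next round.

Let $s$ now be the total number of rounds.
Define binary \emph{additive} costs on $R$ by
\[
c'_i(e)=c_i(A_i\cup\{e\})-s.
\]
Run Algorithm~\ref{alg:lottery} on $R$ with these costs, let $(Y_1,\dots,Y_n)$ be its outcome, and put $X_j=A_j\cup Y_j$.
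By the stopping rule, fewer than $n$ chores of $R$ cost $1$ under every $c'_i$, so all of these are leftover chores.
Thus $Y_j$ consists of $z_j$ leftover chores and at most one block.

We verify~\eqref{eq:view} for $\bX$ and the true costs.
By~\eqref{eq:cancel}, $c_i(X_j)=c_i(A_i\cup Y_j)$.
\begin{itemize}
\item If $j$ holds a block $B_\ell$ with $i\notin G_\ell$, then some $e\in Y_j$ has $c'_i(e)=1$. By monotonicity, $c_i(X_j)\ge c_i(A_i\cup\{e\})=s+1$.
\item Otherwise, every non-leftover chore $e\in Y_j$ satisfies $c_i(A_i\cup\{e\})=c_i(A_i)$. By~\eqref{eq:cancel}, these chores can be deleted from $A_i\cup Y_j$ one at a time without changing its cost. What remains is $A_i$ with $z_j\le1$ leftover chores, which costs $s+z_j$.
\end{itemize}
A non-holder again has at most $s+1$ chores.
The only facts about costs used in Lemmas~\ref{lem:expost} and~\ref{lem:exante} are \eqref{eq:view}, monotonicity, and $c_i(S)\le|S|$.
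Hence $\bX$ is ex-post EFX and ex-ante EF.
The bundles $A_i$ and the costs $c'_i$ are computed in polynomial time from value queries, and the at most $n^2$ outcomes are listed as in Theorem~\ref{thm:bobw}.
\end{proof}

\end{document}
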